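# Inference in Similarity Networks Without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an inference algorithm for type 1 similarity networks that permits zero probabilities and whose cost is at most six times the bound known for strictly positive distributions. For type 2 networks we replace strict positivity by a connectivity condition and show that the condition is sharp. This refutes the conjecture of Geiger and Heckerman that type 2 networks are diagnostically complete, and identifies exactly the covers and domain sizes for which it is true.

## 1 INTRODUCTION

A similarity network (Heckerman, 1991) describes a diagnostic problem by many small Bayesian networks. Each one concerns a few hypotheses and contains only the variables needed to tell them apart.

Geiger and Heckerman (1993a), continuing (Geiger and Heckerman, 1991), distinguished two types of similarity networks and gave two ways to compute posterior probabilities from them. The first works inside the local networks and applies to both types, but requires a strictly positive distribution (their Theorem 3). The second permits zeros and applies to type 1 (their Theorems 4 and 5). It reorients the local networks to a common order and builds a network over all the variables for every hypothesis. The journal version retains this division between an efficient algorithm and a general one (Geiger and Heckerman, 1996), and we know of no later improvement. Two problems were left open in 1993. One asks for an algorithm that permits zeros and exploits both kinds of independence encoded in a similarity network. The other is the conjecture that their Theorems 4 and 5 hold for type 2.

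This paper settles both problems. Our main result, Theorem 1, shows that for type 1 networks zeros cost only a constant factor, whatever procedure is used inside the local networks. The saving over the earlier general algorithm can be exponential. Theorem 2 weakens the positivity assumption for type 2 networks, and removes it when the observed variables are binary. Theorems 3–6 show where type 2 networks fail.

Background on Bayesian networks can be found in (Pearl, 1988).

## 2 SIMILARITY NETWORKS

The definitions in this section and the next are those of (Geiger and Heckerman, 1993a). Let $h$ be a variable whose values form a finite set $H$ of *hypotheses*. Let $U$ be a finite set of further variables, each with a finite domain of at least two values. For a distribution $P(h,U)$, we write $P_a$ for the distribution of $U$ given $h=a$, and $\mathbb E_a$ for its expectation. As in the earlier completeness theorems, every hypothesis is assumed to have a nonzero prior probability.

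*Evidence* $\mathbf e$ is an assignment of values to some variables of $U$. Its restriction to a set $Y$ is $\mathbf e_Y$. The empty assignment has probability one.

**Definition** A *cover* is a family of nonempty sets $A_1,\dots,A_k$, called *hyperedges*, with union $H$. A set $C\subseteq H$ is *connected* if any two of its members are joined by a sequence in $C$ whose consecutive terms share a hyperedge. The cover is connected if $H$ is.

**Definition** A *similarity network* of $P$ consists of a connected cover and, for each $j$, a Bayesian network $D_j$ of $P(h,V_j\mid h\in A_j)$, called a *local network*. The sets $V_j\subseteq U$ are selected by one of the two rules of Section 3. We put $V=\bigcup_jV_j$.

Thus $D_j$ records $P(a\mid h\in A_j)$ and $P_a(V_j)$ for $a\in A_j$. The first of these give the ratios of the priors within each hyperedge. Since the cover is connected, they determine $P(h)$, which we regard as computed in advance.

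Omitting a variable from a local network expresses *subset independence*. A dependence between two variables that is present under some hypotheses and absent under others expresses *hypothesis-specific independence*.

The following story shows what zeros do.

> A pump has one of five equally likely faults, numbered 0 to 4. A technician checks whether it leaks ($x$) and whether it is hot ($y$). The two symptoms are independent given the fault. Under the five faults, a leak has probabilities 0.6, 0, 0, 0, 0.2, and heat has probabilities 0.1, 0.1, 0.5, 0.9, 0.9. She finds that the pump leaks and is hot.

With the cover $\{0,1\},\{1,2\},\{2,3\},\{3,4\}$, the local networks contain $x$, $y$, $y$ and $x$, respectively. Multiplying local likelihood ratios along the chain does not compare fault 0 with fault 4, because the first ratio is zero and the last is infinite. Moreover, fault 3 is not the only kind of impossible fault to be detected: fault 2 is impossible too, although neither of its local networks says so.

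## 3 PROPERTIES OF THE TWO TYPES

**Definition** A set $X\subseteq W$ *splits* a distribution $Q(W)$ if $Q(W)=Q(X)\,Q(W\setminus X)$.

**Definition** A variable $u$ is *unrelated* to $h$ given $A\subseteq H$ if some set containing $u$ but not $h$ splits $P(h,U\mid h\in A)$. It is *irrelevant* to $h$ given $A$ if, in this distribution, $u$ and $h$ are conditionally independent given every subset of $U\setminus\{u\}$. A network is of *type 1* if each $V_j$ consists of the variables related to $h$ given $A_j$. It is of *type 2* if each $V_j$ consists of the variables relevant to $h$ given $A_j$.

When $A=H$ we omit "given $A$". Unrelatedness is equivalent to being disconnected in minimal Bayesian networks, and it implies irrelevance (Geiger and Heckerman, 1990). We need one standard fact about splitting.

**Lemma 1** *The sets that split $Q$ are closed under complement, union and intersection. Disjoint sets that split $Q$ are mutually independent.*

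**Proof:** If $X$ splits $Q$, summation gives

$$Q(Y)=Q(Y\cap X)\,Q(Y\setminus X)\qquad\text{for every }Y\subseteq W. \tag{1}$$

If $X'$ also splits $Q$, it follows that $Q(W)=Q(X)\,Q(X'\setminus X)\,Q(W\setminus(X\cup X'))$, so $X\cup X'$ splits $Q$. Closure under complement is immediate, and intersections follow. For the last claim, use Equation 1 to remove the sets one at a time. □

In a type 1 network, $U\setminus V_j$ is a union of sets that split $P(h,U\mid h\in A_j)$, so it splits this distribution too. Conditioning on $h$ yields

$$P_b(U)=P_b(V_j)\,P_a(U\setminus V_j)\qquad\text{for all }a,b\in A_j. \tag{2}$$

Type 2 networks satisfy a weaker identity. A variable $u$ is omitted from $D_j$ exactly when

$$P_a(\mathbf u,\mathbf Z)\,P_b(\mathbf Z)=P_b(\mathbf u,\mathbf Z)\,P_a(\mathbf Z) \tag{3}$$

for all $a,b\in A_j$, every value $\mathbf u$ of $u$, and every assignment $\mathbf Z$ to a subset of $U\setminus\{u\}$. Indeed, Equation 3 says that $P_a(\mathbf u\mid\mathbf Z)$ is the same for all $a\in A_j$ for which it is defined.

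## 4 INFERENCE USING TYPE 1 NETWORKS

Following Geiger and Heckerman, we treat inference in a local network as a given procedure, *INFER*. For $a\in A_j$ and $Y\subseteq V_j$, one call returns $P_a(\mathbf e_Y)$. Let $T_{ja}$ be a known bound on the cost of any such call, and put

$$T=\sum_j\sum_{a\in A_j}T_{ja}.$$

Their algorithm for strictly positive distributions needs one call for each pair $(j,a)$, so its bound is $T$. We shall attain $6T$ with zeros allowed. The plan is to arrange the hypotheses along a line, on which every factor of the likelihood occupies an interval. The impossible hypotheses are those covered by a zero factor, and they can be found without evaluating the factors separately.

Draw a directed cycle through the members of each hyperedge, using a loop for a singleton. The resulting multigraph is connected, and each vertex has equal indegree and outdegree. It therefore has an Euler circuit $a_0,a_1,\dots,a_\ell$. We call $0,\dots,\ell$ *positions*. Step $s$ leads from $a_{s-1}$ to $a_s$ along the cycle of some hyperedge $A_{j(s)}$. For $1\le s\le\ell$ put

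$$R_s=V_{j(s)},\qquad T_s^-=T_{j(s),a_{s-1}},\qquad T_s^+=T_{j(s),a_s}.$$

Every pair $(j,a)$ begins one step and ends one step, so

$$\sum_{s=1}^{\ell}T_s^-=\sum_{s=1}^{\ell}T_s^+=T. \tag{4}$$

Set $R_0=R_{\ell+1}=U$. For $0\le s<t\le \ell+1$ define

$$X_{st}=(R_s\cap R_t)\setminus\bigcup_{s<i<t}R_i .$$

These are the variables that occur at $s$ and next occur at $t$. We say that $(s,t)$ *covers* the positions $s,\dots,t-1$. The proof of Theorem 4 in (Geiger and Heckerman, 1993a) carries the distribution of a variable along a path on which it is omitted. The next lemma applies that idea in both directions at once.

**Lemma 2** *In a type 1 network, $P_{a_p}(X_{st})$ is the same for all positions $p$ covered by $(s,t)$. For each position $p$, the sets $X_{st}$ with $s\le p<t$ partition $U$ and are mutually independent under $P_{a_p}$.*

**Proof:** If $s<i<t$, then $X_{st}$ is disjoint from $R_i$, so by Equation 2 step $i$ leaves its distribution unchanged. This proves the first claim. The sets form a partition because every variable has a last occurrence $s\le p$ and a first occurrence $t>p$.

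Let $a,b$ be the ends of step $i$, in either order, and suppose $Y$ splits $P_a$. Equations 1 and 2 give

$$P_b(U)=P_b(R_i)\,P_a(Y\setminus R_i)\,P_a(U\setminus(R_i\cup Y)),$$

so $Y\setminus R_i$ splits $P_b$. Now $R_s$ splits $P_{a_s}$, by Equation 2 or because $s=0$. Moving forward to $p$, we find that $R_s\setminus\bigcup_{s<i\le p}R_i$ splits $P_{a_p}$. Likewise $R_t$ splits $P_{a_{t-1}}$, and moving backward shows that $R_t\setminus\bigcup_{p<i<t}R_i$ splits $P_{a_p}$. The intersection of these two sets is $X_{st}$. Lemma 1 completes the proof. □

In particular, $X_{0,\ell+1}=U\setminus V$ is independent of $(h,V)$. Hence $V$ contains every variable related to $h$, and evidence outside $V$ does not affect the posterior.

Call $(s,t)\ne(0,\ell+1)$ a *span* if $X_{st}$ is nonempty, and give it the value $m_{st}=P_{a_s}(\mathbf e_{X_{st}})$. By Lemma 2,

$$P_{a_p}(\mathbf e_V)=\prod_{\text{spans }(s,t)\text{ covering }p}m_{st}. \tag{5}$$

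For a set $K$ of spans, let $m(K)$ be the product of their values, and let $Y$ be the union of their sets $X_{st}$. Lemma 2 gives two ways to obtain $m(K)$ from a single call.

- If all spans in $K$ start at the same $s\ge1$, then $Y\subseteq R_s$ and $m(K)=P_{a_s}(\mathbf e_Y)$. The cost is at most $T_s^+$.
- If all end at the same $t\le\ell$, then $Y\subseteq R_t$ and $m(K)=P_{a_{t-1}}(\mathbf e_Y)$. The cost is at most $T_t^-$.

No call is made for $m(\emptyset)=1$.

We test each span from its cheaper end. Put $T_0^+=T_{\ell+1}^-=\infty$, and call a span *forward* if $T_s^+\le T_t^-$ and *backward* otherwise. A forward span has $s\ge 1$, and a backward span has $t\le\ell$.

**Algorithm (Type 1 inference)**

**Input:** A type 1 similarity network and evidence $\mathbf e$.

**Output:** $P_a(\mathbf e_V)$ for every hypothesis $a$.

```
 1  ρ := 0
 2  For s = 1, ..., ℓ
 3      ρ := max(ρ, s)
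 4      While K := {forward spans (s,t) with t > ρ} has m(K) = 0
 5          t* := least t in K;  mark positions ρ, ..., t*−1;  ρ := t*
 6  ρ := ℓ+1
 7  For t = ℓ, ..., 1
 8      ρ := min(ρ, t)
 9      While K := {backward spans (s,t) with s < ρ} has m(K) = 0
10          s* := greatest s in K;  mark positions s*, ..., ρ−1;  ρ := s*
11  Keep only the spans that cover an unmarked position
12  L[0] := product of the values of the kept spans that start at 0
13  For p = 1, ..., ℓ
14      L[p] := L[p−1] · m(kept spans starting at p) / m(kept spans ending at p)
15  For each p, report 0 for a_p if p is marked, and L[p] otherwise
```

**Theorem 1 (Inference without positivity)** *For every type 1 similarity network and all evidence $\mathbf e$, the algorithm returns $P_a(\mathbf e_V)$ for all $a\in H$, and its calls to INFER cost at most $7T$ in total. If $P(\mathbf e)>0$, then $P(h\mid\mathbf e)$ is obtained with calls of total cost at most $6T$.*

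**Proof:** We first show that a position is marked exactly when a span of value zero covers it.

When Line 5 is reached, some $(s,t)\in K$ has value zero. Since $s\le\rho<t^*\le t$, this span covers all the positions being marked. For the converse, note that from Line 3 onward in round $s$, the positions $s,\dots,\rho-1$ are all marked. This property is vacuous if $\rho=s$, is otherwise inherited from the preceding round, and is preserved by Line 5. The while loop ends because $\rho$ increases. At that point every forward span $(s,t)$ of value zero has $t\le\rho$, so all its positions are marked. Lines 6–10 are the mirror image, with the positions $\rho,\dots,t-1$ marked in round $t$. They account for the backward spans.

By Equation 5, the report is correct at marked positions. Every kept span covers an unmarked position and so has a positive value. Thus Line 14 never divides by zero. In passing from $p-1$ to $p$, we gain the spans starting at $p$ and lose those ending at $p$. By induction, $L[p]$ is the product of the values of the kept spans covering $p$. If $p$ is unmarked, all spans covering it are kept, and Equation 5 gives $L[p]=P_{a_p}(\mathbf e_V)$.

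We turn to the cost of Lines 1–5. Charge the last call of round $s$, if there is one, to $T_s^+$. Any other call in this round returns zero and raises $\rho$ to some $t^*$. Because another call follows, $t^*\le\ell$. Because $(s,t^*)$ is forward, the call costs at most $T_s^+\le T_{t^*}^-$, and we charge it to $T^-_{t^*}$. The pointer $\rho$ never decreases during this sweep, so no $t^*$ is charged twice. By Equation 4, the sweep costs at most $2T$.

In Lines 6–10, charge the last call of round $t$ to $T_t^-$ and each other call to $T_{s^*}^+$. The same argument gives $2T$. Line 12 needs at most one call for each endpoint $t\le\ell$, and costs at most $T$. Lines 13–14 cost at most $2T$. The total is $7T$.

Finally, replacing Line 12 by $L[0]:=1$ saves $T$ and multiplies all the outputs by one positive constant. This constant cancels in Bayes' rule. □

The work outside *INFER* is small. Two scans find the previous and next occurrence of each variable in each $R_s$. A running count of unmarked positions decides Line 11 in constant time per span. Hence $O(1+|V_j|)$ operations suffice for each step in $A_j$ and each call on $D_j$. This is $O(T)$ whenever $T_{ja}\ge 1+|V_j|$.

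Every call involves only the variables of one local network, which exploits subset independence. Every call also fixes one hypothesis, so links that are vacuous under that hypothesis can be deleted beforehand. This exploits hypothesis-specific independence, and answers the first open problem.

The Euler circuit serves only to bound the cost, so we may illustrate the algorithm with the shorter walk $0,1,2,3,4$ through the faults of the pump. The leak gives the spans $(0,1),(1,4),(4,5)$, with values $0.6,0,0.2$. Heat gives $(0,2),(2,3),(3,5)$, with values $0.1,0.5,0.9$. Positions 1, 2 and 3 are marked, and the spans $(1,4)$ and $(2,3)$ are dropped. Then $L=(0.06,\,0.1,\,1,\,0.9,\,0.18)$, so faults 0 and 4 have posterior probabilities $1/4$ and $3/4$.

The bound cannot in general be improved beyond its constant. Suppose the incidence graph of the cover is a tree and no hyperedge is a singleton. Introduce one bit $u_j$ per hyperedge, and make the bits independent given $h$. Choose distinct numbers $q_{ja}\in(0,1)$, and let $P_b(u_j=1)=q_{ja}$, where $a$ is the member of $A_j$ nearest to $b$. Then $V_j=\{u_j\}$. If all bits are observed to be 1, a small change in $q_{ja}$ changes the posterior but affects only calls for the pair $(j,a)$. An algorithm that obtains likelihoods only through *INFER* must therefore make a call for every pair.

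The gain over conversion to a common order can be exponential. Take hypotheses $b,a_1,\dots,a_n$ with hyperedges $\{b,a_i\}$. Under $b$, the bits $u_1,\dots,u_n$ are fair and independent. Under $a_i$, the bit $u_i$ is fair and the others independently copy it with error probability $1/3$. One further bit, independent of these given $h$, is 0 under $b$ and fair otherwise. Observing it to be 1 stops the algorithm for strictly positive distributions. With $h$ fixed, every local network reduces to a forest, so $T=O(n^2)$. But if $u_i$ comes last among the $u$'s in a common order, then under $a_i$ it needs all the others as parents, since each changes its odds by a factor of four. The conversion thus produces a table with at least $2^{n-1}$ rows.

## 5 INFERENCE USING TYPE 2 NETWORKS

Equation 2 is unavailable for type 2 networks, so we use a different method. We allow each binary observation to be wrong with an infinitesimal weight $\epsilon$. Only the nonbinary observations can then produce a zero.

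**Definition** Let $M$ be the set of observed variables having more than two values. A hypothesis $a$ is a *survivor* of $\mathbf e$ if $P_a(\mathbf e_{M\cap V_j})>0$ for every $j$ with $a\in A_j$.

Define a weight function $\omega_u$ on the domain of each variable. If $u$ is unobserved, $\omega_u\equiv1$. Otherwise, $\omega_u$ is 1 at the observed value, and elsewhere it is $\epsilon$ if $u$ is binary and 0 if $u\in M$. Put

$$G_a^Y(\epsilon)=\mathbb E_a\Big[\prod_{u\in Y}\omega_u(u)\Big].$$

This is a specialization of the network polynomial of Darwiche (2003). Its coefficients are nonnegative, $G_a^Y(0)=P_a(\mathbf e_Y)$, and $G_a^Y(1)=P_a(\mathbf e_{M\cap Y})$. In particular, $a$ is a survivor exactly when $G_a^{V_j}$ is a nonzero polynomial for every $j$ with $a\in A_j$.

**Lemma 3** *In a type 2 network, if $a,b\in A_j$ and $G_a^U\neq0$, then $G_b^U/G_a^U=G_b^{V_j}/G_a^{V_j}$ as rational functions of $\epsilon$.*

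**Proof:** Fix $u\notin V_j$, a value $\mathbf u$, and a set $Y\subseteq U\setminus\{u\}$. Given real functions $\lambda_v$ on the domains of the variables $v\in Y$, put $\Lambda=\prod_{v\in Y}\lambda_v(v)$ and

$$\Delta=\mathbb E_a[1_{u=\mathbf u}\Lambda]\;\mathbb E_b[\Lambda]-\mathbb E_b[1_{u=\mathbf u}\Lambda]\;\mathbb E_a[\Lambda].$$

Call $\lambda_v$ *hard* if it is the constant 1 or the indicator of one value. Equation 3 says that $\Delta=0$ when all $\lambda_v$ are hard.

If $v$ is binary and the other functions are fixed, $\Delta$ is a quadratic form in the two entries of $\lambda_v$. A quadratic form that vanishes at $(1,0)$, $(0,1)$ and $(1,1)$ is zero. Treating the binary variables one after another, we conclude that $\Delta=0$ whenever $\lambda_v$ is hard for every nonbinary $v$. This includes the choice $\lambda_v=\omega_v$. Multiplying by $\omega_u(\mathbf u)$ and summing over $\mathbf u$ gives

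$$G_a^{Y\cup\{u\}}\,G_b^Y=G_b^{Y\cup\{u\}}\,G_a^Y .$$

Every $G_a^Y$ is nonzero, since $G_a^Y(1)\ge G_a^U(1)>0$. Hence adding $u$ to $Y$ leaves $G_b^Y/G_a^Y$ unchanged. Start with $Y=V_j$ and add the omitted variables one at a time. □

The three ways of treating a binary variable also underlie the proof that the two types coincide for strictly positive binary distributions (Geiger and Heckerman, 1993b). The expression $\Delta$ has the form of a Rayleigh difference, and evaluation of such differences at these three points appears in (Borcea, Brändén and Liggett, 2009).

Let $\operatorname{low}(G)$ be the nonzero term of least degree in $G$, with $\operatorname{low}(0)=0$.

**Algorithm (Type 2 inference)**

**Input:** A type 2 similarity network and evidence $\mathbf e$ with $P(\mathbf e)>0$.

**Output:** $P(h\mid\mathbf e)$, or a report that the survivors are not connected.

1. For each $j$ and $a\in A_j$, compute $g_{ja}=\operatorname{low}(G_a^{V_j})$.
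2. Read off the survivors. If they are not connected, report this and stop.
3. Choose a survivor $r$ and set $\gamma_r=1$.
4. Search through the survivors from $r$. On first reaching $b$, from $a$ through $A_j$, set $\gamma_b=\gamma_a\,g_{jb}/g_{ja}$.
5. Write $\gamma_a=\beta_a\epsilon^{\kappa_a}$. Give weight $P(a)\beta_a$ to the survivors with the least $\kappa_a$, give weight zero to all other hypotheses, and normalize.

**Theorem 2** *For every type 2 similarity network, if $P(\mathbf e)>0$ and the survivors of $\mathbf e$ are connected, the algorithm returns $P(h\mid\mathbf e)$.*

**Proof:** Every hypothesis with $P_a(\mathbf e)>0$ is a survivor and has $G_a^U\ne0$. At least one such hypothesis exists. By Lemma 3 and connectedness, $G_a^U\neq0$ for all survivors. Since $\operatorname{low}$ is multiplicative, Lemma 3 also gives

$$\gamma_a=\operatorname{low}(G_a^U)/\operatorname{low}(G_r^U).$$

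The degree of $\operatorname{low}(G_a^U)$ is nonnegative. It is zero exactly when $P_a(\mathbf e)>0$, and its coefficient is then $P_a(\mathbf e)$. As degree zero is attained, Step 5 selects precisely the hypotheses of positive likelihood, and on them $\beta_a$ is proportional to $P_a(\mathbf e)$. □

Every hypothesis survives if $P$ is strictly positive, which recovers the earlier theorem. Every hypothesis also survives if the observed variables are binary, whatever the zeros of $P$ and the domains of the unobserved variables.

Step 1 takes one pass of variable elimination for each pair $(j,a)$, with the observations entered as weights. Indeed, $P(a\mid h\in A_j)\,G_a^{V_j}$ is a sum of products of weights and table entries of $D_j$. No coefficient is negative, so nothing cancels, and each intermediate polynomial may be replaced by its lowest term. An addition or multiplication then takes a constant number of ordinary operations. This arithmetic is the order-of-magnitude calculus of Wilson (1995).

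## 6 LIMITS OF DIAGNOSTIC AND INFERENTIAL COMPLETENESS

**Definition** A type 2 network $S$ *determines* $P(h\mid\mathbf e)$ if this posterior is the same for all distributions that have $S$ as a type 2 network and satisfy $P(\mathbf e)>0$. It is *diagnostically complete* if this holds for all $\mathbf e$.

A small example refutes the conjecture. Take the cover $\{a,b\},\{b,c\}$ with equal priors. Under every hypothesis, let $y$ be uniform on $\{-1,1\}$. Let $z=y$ under $a$, $z=0$ under $b$, and $z=-y$ under $c$. Within either hyperedge, $y$ alone says nothing about $h$, and $z$ alone identifies $h$. Both local networks therefore omit $y$. Exchanging $P_a$ and $P_c$ leaves the network unchanged. Yet the evidence $y=z=1$ proves $a$ before the exchange and proves $c$ after it.

The same idea shows that Theorem 2 is sharp for every cover and every set of survivors.

**Theorem 3** *Fix a connected cover and a nonempty set $C\subseteq H$ that is not connected. There are two distributions with a common type 2 network on this cover, and evidence whose set of survivors is $C$, such that the two posteriors have disjoint supports.*

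**Proof:** Partition $C$ into nonempty sets $C_1$ and $C_{-1}$ so that no hyperedge meets both. For $\theta=\pm1$, define a distribution with equal priors as follows. Under every hypothesis, $y$ is uniform on $\{-1,1\}$. Under $a\in C_\sigma$, let $z=\theta\sigma y$. Under $b\notin C$, let $z$ be independent of $y$, equal to 2 with probability $q_b$ and to 0 otherwise. Choose the numbers $q_b$ distinct.

Fix a hyperedge. Within it, $y$ is independent of $h$. Given $z=1$ or $z=-1$, the possible hypotheses of the hyperedge lie in one $C_\sigma$, so $y$ is constant. Given $z=0$ or $z=2$, the variable $y$ is uniform under every possible hypothesis. Hence $y$ is omitted.

If the hyperedge is a singleton or lies in $C$, all its members have the same distribution, and $z$ is omitted too. Otherwise, two of its members give $z$ different distributions, and $z$ is included. Since $P_a(z)$ does not depend on $\theta$, the two distributions share a network.

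Take the evidence $y=z=1$. All members of $C$ survive. Each $b\notin C$ belongs to a hyperedge with at least two members, and is eliminated there. The posterior is uniform on $C_\theta$. □

**Theorem 4 (Diagnostic completeness)** *Fix a connected cover and the domains of the variables in $U$. All type 2 networks with this cover and these domains are diagnostically complete if and only if at least one of the following holds:*

1. *every two hypotheses share a hyperedge;*
2. *every variable in $U$ is binary;*
3. *$|U|\le1$.*

**Proof:** In the first case every set of hypotheses is connected, and in the second every hypothesis survives. Theorem 2 applies to both. In the third case the two types coincide by definition, and Theorem 1 applies.

Suppose all three conditions fail. Let $C$ consist of two hypotheses that share no hyperedge, let $z$ be a variable with at least three values, and let $y$ be another variable. Use the construction of Theorem 3 with every $q_b=0$, so that $z$ needs only three values. Give unused values probability zero, and make the remaining variables jointly independent of $(h,y,z)$. As before, $y$ is always omitted. Now $V_j=\{z\}$ if $A_j$ meets both $C$ and its complement, and $V_j=\emptyset$ otherwise. The two values of $\theta$ again give the same network and different posteriors. □

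The other half of the conjecture concerns *restricted inferential completeness*: that the network determines the joint distribution of $h$ and the variables relevant to $h$. This fails even without zeros.

**Theorem 5 (Restricted inferential completeness)** *All type 2 networks on a given connected cover have this property if and only if $H$ is a hyperedge. If it is not, the property fails for a strictly positive distribution in which all variables of $U$ are ternary.*

**Proof:** If $H$ is a hyperedge, its local network represents the required distribution. Suppose it is not, so that $|H|>1$. Introduce a variable $u_c\in\{-1,0,1\}$ for each $c\in H$. Let $f(0)=2$ and $f(\pm1)=1/2$. With equal priors and $|\theta|<1$, define

$$P_a(U)=3^{-|H|}\,f(u_a)\Big(1+\theta\prod_{c\in H}u_c\Big).$$

We have $\sum_xf(x)=3$ and $\sum_xx=\sum_xxf(x)=0$. Thus $P_a$ is a strictly positive distribution, and summing out any variable removes the term containing $\theta$.

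For every $Z\subseteq U$, it follows that $P_a(Z)$ is a positive function not depending on $a$, multiplied by $f(u_a)$ if $u_a\in Z$. If $c\notin A_j$, the factor $f(u_a)$ cancels from $P_a(u_c\mid Z)$ for all $a\in A_j$. Hence $u_c$ is omitted from $D_j$.

Each $V_j$ is therefore a proper subset of $U$. More precisely, it is empty for a singleton and equals $\{u_c:c\in A_j\}$ otherwise, because $P_a(u_c=0)$ is $2/3$ for $a=c$ and $1/3$ for $a\neq c$. So the network does not depend on $\theta$. The same two numbers show that every variable is relevant to $h$, and the joint distribution does depend on $\theta$. □

An individual network may determine a posterior even though the survivors are not connected. Our last result shows that one cannot expect to recognize or solve all these cases efficiently. The encoding of colorings by pairwise constraints follows (Honeyman, Ladner and Yannakakis, 1980), and the use of the promise follows (Even, Selman and Yacobi, 1984).

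**Theorem 6** *Consider type 2 networks in which the cover is a tree of pairs, every variable of $U$ has four values, and $|V_j|\le2$ for all $j$. Unless $\mathrm P=\mathrm{NP}$, neither of the following can be done in polynomial time, even if the input is promised to be a network of some distribution with $P(\mathbf e)>0$:*

1. *computing the posterior probabilities with error less than $1/4$ whenever they are determined;*
2. *deciding whether the posterior is determined.*

**Proof:** Let $\Gamma$ be a connected graph with distinct nonadjacent vertices $v,w$. A coloring will mean a proper coloring with the colors 1, 2, 3. The variables are $z$ and one $y_p$ for each vertex $p$, all with domain $\{1,2,3,*\}$.

Suppose first that $\Gamma$ has a coloring, and obtain $(y_p)$ by permuting its colors uniformly at random. Under hypothesis $b$ let $z=y_v$, and under hypothesis $c$ let $z=y_w$. For $a\in\{b,c\}$ and a set of variables $Y$, let $a^Y$ be a hypothesis under which the variables are drawn as under $a$, and those in $Y$ are then overwritten by $*$. Use the hyperedges

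- $\{b,b^Y\}$ for $Y=\{z\}$ and $Y=\{z,y_v\}$;
- $\{c,c^Y\}$ for $Y=\{z\}$, $Y=\{z,y_w\}$, and $Y=\{y_p,y_q\}$ for each edge $pq$.

The hypotheses $b^{\{z\}}$ and $c^{\{z\}}$ have the same distribution, and we identify them. The cover is then a tree. Take equal priors.

The local network for $\{a,a^Y\}$ contains exactly the variables of $Y$. Each of them identifies the hypothesis. For $u\notin Y$, both sides of Equation 3 vanish if the conditioning set meets $Y$, and the two hypotheses give the same marginals if it does not.

Under $b$ and $c$, the local networks record that $z$ is a uniform color, equal to $y_v$ and $y_w$ respectively. Under $c$, they also record that each edge carries a uniform pair of distinct colors. Under $a^Y$, they record only stars. Thus the network $S(\Gamma,v,w)$ does not depend on the coloring, and its tables can be written in polynomial time even when $\Gamma$ has none.

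Let $\mathbf e$ be $z=y_v=1$, and let $P$ be any distribution having this type 2 network. Then $P_b(\mathbf e)=1/3$. A hypothesis $a^Y$ has likelihood zero if $Y$ contains $z$ or $y_v$. The other overwritten hypotheses correspond to the $N$ edges not incident to $v$. By two applications of Equation 3, each has the same likelihood as $c$. Hence

$$P(b\mid\mathbf e)=\frac1{1+3(N+1)P_c(\mathbf e)}.$$

Under $c$, the $y_p$ form a coloring with probability one, and $P_c(\mathbf e)=P_c(y_v=y_w=1)$. There are three cases for a colorable graph.

- If $v,w$ differ in every coloring, the posterior is determined and $P(b\mid\mathbf e)=1$.
- If they agree in every coloring, it is determined and $P(b\mid\mathbf e)=1/(N+2)\le1/2$.
- If colorings of both kinds exist, our construction realizes both values, and it is not determined.

Either algorithm in the theorem yields a test that answers "differ" in the first case and "agree" in the second. For the first algorithm, compare its output with $3/4$. For the second, attach a new vertex $x$ to $v$ alone, and run it on the instance for the pair $x,w$. That posterior is determined if $v,w$ always agree, and undetermined if they always differ. On all other inputs we stop the test at its polynomial time bound and accept either answer.

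Given any connected graph, repeatedly choose nonadjacent vertices $v,w$. Add the edge $vw$ if the test says "differ", and merge $v,w$ if it says "agree". A colorable graph stays colorable in each of the three cases, and neither operation makes an uncolorable graph colorable. The graph stays connected and the number of nonadjacent pairs falls. After polynomially many rounds it is complete, and it is then colorable exactly when it has at most three vertices. We have decided 3-colorability, which is NP-complete (Garey, Johnson and Stockmeyer, 1976). □

For type 1 networks of the same local size, Theorem 1 finds the posterior in a linear number of arithmetic operations. Note also that every variable in the last construction occurs in some local network. Requiring this would therefore not rescue the conjecture.

## 7 OPEN PROBLEMS

The best constant for computing the posterior in Theorem 1 lies between 1 and 6, and we do not know its value. Our type 2 algorithm changes the arithmetic used inside the local networks. We do not know whether, for connected survivors, ordinary calls to *INFER* of total cost $O(T)$ suffice.

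### References

Borcea, J., Brändén, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50.

Even, S., Selman, A. L., and Yacobi, Y. (1984). The complexity of promise problems with applications to public-key cryptography. *Information and Control*, 61.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

Geiger, D., and Heckerman, D. (1990). Separable and transitive graphoids. *Uncertainty in Artificial Intelligence*. arXiv:1304.1145.

Geiger, D., and Heckerman, D. (1991). Advances in probabilistic reasoning. *Uncertainty in Artificial Intelligence*. arXiv:1303.5718.

Geiger, D., and Heckerman, D. (1993a). Inference algorithms for similarity networks. *Uncertainty in Artificial Intelligence*. arXiv:1303.1493.

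Geiger, D., and Heckerman, D. (1993b). Dependence and relevance: A probabilistic view. arXiv:1611.02126.

Geiger, D., and Heckerman, D. (1996). Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence*, 82.

Heckerman, D. (1991). *Probabilistic Similarity Networks*. MIT Press.

Honeyman, P., Ladner, R. E., and Yannakakis, M. (1980). Testing the universal instance assumption. *Information Processing Letters*, 10.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Wilson, N. (1995). An order of magnitude calculus. *Uncertainty in Artificial Intelligence*. arXiv:1302.4989.
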